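# Bayesian Mean Regression Based on the Empirical Likelihood: Robustness from Irrelevant Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike-and-slab prior removes irrelevant coefficients from an empirical likelihood (EL) posterior, but their estimating equations stay in the likelihood. We show that these equations make least-squares EL robust. We consider a fixed number of relevant covariates and $m$ irrelevant Gaussian ones, with $(\log n)^4\ll m\ll n/(\log n)^5$. The errors are independent of the covariates, and are symmetric unless the covariates are centered. For errors with any tail index in $(0,2)$, the posterior given the true model is consistent exactly when an explicit rate tends to zero, and it is then asymptotically normal. For Cauchy errors the rate is $m^{-1/2}$. If finite-variance errors are contaminated by $\rho m$ outliers of at most polynomial size, the root-$n$ rate survives when $\rho<2$, while consistency can fail when $\rho>2$. For Cauchy errors and for $\rho<2$, the true model is selected under a prior with small inclusion probabilities and, for large $m$, a cap on the model size. Under Cauchy errors, 95% credible intervals have limiting coverage near 80%. A correction computed from the EL weights restores the nominal level.

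**Keywords:** model selection, oracle property, redundant moment conditions, infinite variance, phase transition.

## 1 Introduction

The empirical likelihood (Owen, 2001) turns estimating equations into a function that can replace the likelihood in Bayes' formula (Lazar, 2003; Yang and He, 2012). Given a sample from the linear model
$$y_i=x_i^T\beta_0+e_i,\qquad i=1,\dots,n,$$
the least-squares equations give the EL ratio
$$R(\beta)=\sup\Big\{\prod_{i=1}^n np_i\ \Big|\ \sum_{i=1}^np_i(y_i-x_i^T\beta)x_i=0,\ \sum_{i=1}^np_i=1,\ p_i\ge0\Big\}.\tag{1}$$

Xi, Li and Hu (2016) combined the EL with a spike-and-slab prior and stated oracle properties for a fixed number of covariates. In their Section 2.4 they compare (1) with its quantile counterpart. Their theorem for (1) needs three moments, they note that its conclusion fails for Cauchy errors, and they infer that the quantile version is the more robust.

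Their model has an unusual feature. When the prior sets a coefficient to zero, the corresponding equation remains in (1). In classical theory such an equation is redundant (Breusch et al., 1999). In this paper we ask whether the leftover equations are still redundant when the errors are heavy tailed.

They are not. With a growing number $m$ of irrelevant Gaussian covariates, the posterior behaves as if a number of order $m$ of the largest errors had been clipped. Under the assumptions of Section 2.2, one limit theorem covers finite-variance errors, every tail index in $(0,2)$, and gross outliers. It gives a normal posterior for Cauchy errors. It also shows that each irrelevant covariate protects against two outliers, and that the constant two is sharp.

The closest earlier idea is due to Koenker et al. (1994). They found that estimating the Eicker–White weight matrix has a robustifying effect on minimum distance estimators when the kurtosis is large. Their effect appears in the $n^{-2}$ term of a variance expansion, whereas ours changes the rate of convergence and decides consistency. The theory of EL in growing dimension (Chen et al., 2009; Hjort et al., 2009; Tang and Leng, 2010; Leng and Tang, 2012; Chang et al., 2024; Shen and Xu, 2026) assumes more than two moments. EL methods for infinite variance model the tails (Peng, 2004) or trim the equations (Hill and Prokhorov, 2016). Here the likelihood (1) is left unchanged. We know of no earlier consistency theorem for it when the errors have no mean.

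Our proofs adapt the leave-one-out analysis of El Karoui et al. (2013) and Sur et al. (2019). In those papers the dimension is proportional to $n$. Here it is proportional only to the number of large errors, and the loss is a logarithmic barrier. The constant two comes from the half-space threshold of Wendel (1962), which Tsao (2004) used to bound the coverage of EL regions.

Section 2 gives the model, the limit theorems and the correction of credible intervals. Section 3 treats heavy tails and outliers, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2 Bayesian hierarchical model for mean regression

### 2.1 Bayesian hierarchical model based on the EL

Write $x_i=(u_i^T,z_i^T)^T$ with $u_i\in\mathbb R^r$, $z_i\in\mathbb R^m$ and $p=r+m$. The number $r$ is fixed, and $u_i$ may contain an intercept. The support $S_0\subset\{1,\dots,r\}$ of $\beta_0$ has size $q\ge1$, and the nonzero coefficients are fixed. The analyst need not know which covariates form $z_i$.

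The posterior $\Pi(\cdot\mid X,Y)$ is proportional to $R(\beta)$ times the prior
$$\beta_j\mid\theta_j,\eta\sim\theta_j\delta_0+(1-\theta_j)N(0,\eta^{-1}),\qquad\theta_j\sim\mathrm{Beta}(1/\omega_n,1),\qquad\eta\sim\Gamma(a_0,b_0),\tag{2}$$
with $a_0,b_0>0$ fixed. We condition the prior on the support $S$ of $\beta$ having size at most $k_n$, where $q\le k_n\le p$. Thus $S$ has prior weight proportional to $\omega_n^{|S|}$.

The choice $\omega_n=1$, $k_n=p$ is the model of Xi et al. (2016). Small inclusion odds and caps on $|S|$ are standard when $p$ grows (Narisetty and He, 2014; Yang et al., 2016).

### 2.2 Asymptotic property

Let $b(s)=\min(s,1)$. We assume the following.

**(Assumption 1)** The $x_i$ are i.i.d. and independent of the errors. The law of $u_i$ is fixed and sub-Gaussian, and $z_i\mid u_i\sim N(Bu_i,\Sigma_z)$ for some matrices $B$ and $\Sigma_z$. The smallest eigenvalue of $E(x_ix_i^T)$ is bounded away from zero.

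**(Assumption 2)** The errors are almost surely nonzero. Either $Eu_i=0$, or the signs of the errors are independent and equally likely given their absolute values.

**(Assumption 3)** There are numbers $T_n>0$ and a finite measure $\nu$ on $[0,\infty]$ such that, weakly in probability,
$$\nu_n=\frac1m\sum_{i=1}^nb(|e_i|/T_n)^2\,\delta_{|e_i|/T_n}\to\nu,\qquad\text{and}\qquad\nu(\{\infty\})<2<\int b^{-2}\,d\nu .$$
For some constant $K$, we have $T_n\ge n^{-K}$, and $\max_i|e_i|\le n^KT_n$ with probability tending to one.

**(Assumption 4)** $m/(\log n)^4\to\infty$ and $m\sqrt{k_n}(\log n)^5/n\to0$.

The integral in Assumption 3 is infinite if $\nu(\{0\})>0$. The assumption says that fewer than $2m$ errors are of larger order than $T_n$, and that $T_n$ is the smallest order with this property once the accumulated small errors are counted. Assumption 4 allows $k_n=p$, that is, no cap, when $m\ll n^{2/3}/(\log n)^{10/3}$.

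The rate of convergence will be
$$\epsilon_n=T_n\sqrt m/n .$$
To define the constants, let $V(y,\gamma)$ be the positive root of $\gamma V^2+yV=1$. For $G\sim N(0,1)$ and $s\in(0,\infty]$, put $V_s=V(s^{-1}+\sigma G,\gamma)$ and
$$I_1(s)=b(s)^{-2}E\frac{V_s^2}{1+\gamma V_s^2},\qquad I_2(s)=b(s)^{-2}EV_s^2,\qquad I_1(0)=I_2(0)=1 .$$
Consider the equations
$$\gamma\int I_1\,d\nu=1,\qquad\gamma^2\int I_2\,d\nu=\sigma^2 .\tag{3}$$
Let $\Sigma_0$ be the second moment matrix of the covariates in $S_0$.

**Theorem 1.** *Under Assumptions 1–4, the system (3) has a unique solution $(\sigma,\gamma)\in(0,\infty)^2$. Put $\kappa=\sigma^2/\gamma$.*

*(a) If $\epsilon_n\to0$, there are random vectors $\bar\beta$ such that the total variation distance between the posterior of $\beta_{S_0}$ given $S=S_0$ and $N(\bar\beta,\epsilon_n^2\gamma^{-1}\Sigma_0^{-1})$ tends to zero in probability. Moreover,*
$$\epsilon_n^{-1}(\bar\beta-\beta_{0,S_0})\to_dN(0,\kappa\gamma^{-1}\Sigma_0^{-1}).$$

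*(b) If $\epsilon_n\not\to0$, then $\Pi(\|\beta-\beta_0\|\le1\mid S=S_0,X,Y)$ does not tend to one in probability.*

**Theorem 2.** *Under Assumptions 1–4, $\Pi(S=S_0\mid X,Y)\to_p1$ in each of the following cases.*

*(a) $\log n\ll\log(1/\omega_n)=O((\log n)^2)$ and $\epsilon_n\log n\to0$.*

*(b) $\omega_n=1$, $k_n=p$ and $m=n^{o(1)}$. In addition, $\sum_i\log^+(|e_i|/T_n)=o_p(m\log n)$, and for some $\delta>0$ we have $\sum_ie_i^2\le n^{2-2\delta}$ with probability tending to one.*

*In both cases $\epsilon_n\to0$, so Theorem 1(a) holds without conditioning on $S=S_0$.*

The proof explains the function $V$. Near $\beta_0$, the weighted residual $np_i|e_i|/T_n$ behaves like $V_s$ with $s=|e_i|/T_n$. This is close to $s$ for small $s$ and stays bounded as $s\to\infty$. The EL therefore applies a randomized version of Huber's score, with a threshold set by the number of irrelevant covariates.

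### 2.3 Calibration of credible intervals

By (3), $\kappa=\int I_2\,d\nu/\int I_1\,d\nu$. Hence $\kappa>1$ unless $\nu$ is concentrated at zero, and the posterior is then too narrow. To estimate $\kappa$, let $p_i(\beta)$ attain (1), and put
$$v_i(\beta)=np_i(\beta)(y_i-x_i^T\beta),\qquad\hat\kappa(\beta)=\frac1p\sum_iv_i(\beta)^2\cdot\operatorname{tr}\Big[\frac1n\sum_ix_ix_i^T\Big\{\sum_iv_i(\beta)^2x_ix_i^T\Big\}^{-1}\Big].$$
Let $\hat\beta$ be the coordinatewise posterior median, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume the conditions of Theorem 2, and let $j\in S_0$ and $z>0$. The equal-tailed credible interval for $\beta_j$ of level $2\Phi(z)-1$ has limiting coverage $2\Phi(z/\sqrt\kappa)-1$. Moreover, $\hat\kappa(\hat\beta)\to_p\kappa$, and the interval dilated about $\hat\beta_j$ by the factor $\hat\kappa(\hat\beta)^{1/2}$ has limiting coverage $2\Phi(z)-1$.*

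The correction uses neither $T_n$ nor $\nu$.

## 3 Heavy tails and outliers

Assumptions 1, 2 and 4 are in force throughout this section.

### 3.1 Independent and identically distributed errors

**Corollary 1.** *Let the errors be i.i.d. from a fixed distribution. Assumption 3 holds in the following cases.*

*(a) If $Ee_1^2=\sigma_e^2<\infty$, then $\epsilon_n=\sigma_e/\sqrt n$ and $\gamma=\kappa=1$.*

*(b) If $\Pr(|e_1|>s)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, we may take any $T_n$ with $n\Pr(|e_1|>T_n)\sim m$. Then $\nu(ds)=b(s)^2\alpha s^{-\alpha-1}ds$, so $\gamma$ and $\kappa>1$ depend only on $\alpha$. If $\Pr(|e_1|>s)\sim As^{-\alpha}$, then*
$$\epsilon_n\sim A^{1/\alpha}n^{-1/2}(n/m)^{1/\alpha-1/2},$$
*and the posterior given $S_0$ is consistent if and only if $m^{2-\alpha}\gg n^{2-2\alpha}$.*

*In case (a), and in case (b) with $\alpha>1$, Theorem 2(b) applies to the original prior when $m=n^{o(1)}$.*

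For standard Cauchy errors, $\epsilon_n\sim2/(\pi\sqrt m)$. The accuracy then depends on the number of irrelevant covariates and not on the sample size. Theorem 2(a) applies, and (3) becomes
$$E(\sigma^2G^2+4\gamma)^{1/2}=2,\qquad E(\sigma^2G^2+4\gamma)^{3/2}=6\sigma^2.\tag{4}$$
Numerically, $\gamma\approx0.66$ and $\kappa\approx2.37$, so a 95% credible interval has limiting coverage about 0.80.

### 3.2 Contaminated errors

**Corollary 2.** *Suppose that $(\rho+o(1))m$ of the errors are outliers, whose absolute values are nonrandom and bounded by a fixed power of $n$. Let the other errors be i.i.d. from a fixed distribution with second moment $\sigma_e^2<\infty$.*

*(a) If $\rho<2$, the posterior given $S_0$ contracts at rate $n^{-1/2}$. Under the prior of Theorem 2(a), the true model is selected and the dilated intervals have nominal limiting coverage. If the smallest outlier is of larger order than $\sqrt{n/m}$, then*
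$$\epsilon_n=\frac{\sigma_e}{\sqrt n},\qquad\gamma=1-\frac\rho2,\qquad\kappa=\frac{2+\rho}{2-\rho}.$$

*(b) If $\rho>2$ and all outliers have absolute value $M_n\gg\sqrt{n/m}$, then $\epsilon_n=M_n\sqrt m/n$. The posterior given $S_0$ is inconsistent when $M_n\ge n/\sqrt m$.*

The threshold has a geometric meaning. With high probability, fewer than $2m$ Gaussian vectors in $\mathbb R^m$ lie in a common half-space. The outliers then cannot cancel one another in the irrelevant equations, so the EL must shrink their weights until the clean data can balance them. More than $2m$ outliers cancel one another and keep their weight.

### 3.3 Comparison with median regression

Median regression attains the root-$n$ rate under Cauchy errors, so it remains the better estimator there. The gap, however, depends on the number of irrelevant covariates. Take $m=\lfloor n/(\log n)^6\rfloor$ and $q\le k_n\le\log n$. For every $\alpha\in(0,2)$ and tails $As^{-\alpha}$, the least-squares posterior then has rate $n^{-1/2}(\log n)^{6/\alpha-3}$.

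## 4 Conclusion and discussion

Under our assumptions, the equations that a spike-and-slab prior leaves behind determine the rate of the least-squares EL posterior, the coverage of its intervals and the number of outliers it tolerates. Only $z_i$ needs to be Gaussian. The results therefore also apply when computer-generated noise covariates are appended to a fixed set of sub-Gaussian regressors.

We have not treated heteroscedastic errors, bounded $m$, $m$ proportional to $n$, or the boundary $\rho=2$. For Cauchy errors our selection result needs small inclusion odds, and we do not know whether the original prior suffices. All results are asymptotic, and we have not studied their finite-sample accuracy.

## Appendix

### Reduction and notation

We write $L=\log n$, use $\circ$ for the entrywise product, and let $c,C$ denote positive constants that may change. "With high probability" means with probability tending to one.

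Every subsequence has a further subsequence along which the conditions on the errors hold almost surely. We may therefore condition on the $|e_i|$, and also on their signs if $Eu_i=0$, and treat them as deterministic.

Let $\Sigma_u=Eu_iu_i^T$, and write $x_i=\Lambda\tilde x_i$, where $\tilde x_i$ has blocks $\Sigma_u^{-1/2}u_i$ and $\Sigma_z^{-1/2}(z_i-Bu_i)$. Put
$$h=(h_1,h_2)=\Lambda^T(\beta-\beta_0)/\epsilon_n .$$
Then $\|h\|\ge c\|\beta-\beta_0\|/\epsilon_n$. If the last $m$ coordinates of $\beta$ have $k$ nonzero entries, then $h_2$ lies in one of $\binom mk$ fixed subspaces of dimension $k$. We call such an $h_2$ *$k$-sparse*.

From now on, except in the proofs of the corollaries, $e_i$ denotes $|e_i|/T_n$ and $x_i=(u_i,z_i)$ denotes $\operatorname{sign}(e_i)\tilde x_i$. The design matrix is $X=(U,Z)$. Here $Z$ is standard Gaussian, and $U$ is independent of $Z$ with independent, centered, isotropic, uniformly sub-Gaussian rows. With high probability (Vershynin, 2018, Theorem 4.6.1),
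$$\|X^TX/n-I\|\le C\sqrt{m/n},\qquad\max_i\|u_i\|\le C\sqrt L,\qquad\max_i\|z_i\|^2\le2m.\tag{5}$$

Let $d=Xh\sqrt m/n$ and $\phi(w)=w-1-\log w$. The usual EL duality gives
$$\ell(h):=-\log R(\beta)=\min_{w>0:\ X^T\{w\circ(e-d)\}=0}\ \sum_i\phi(w_i)=\sup_\lambda\sum_i\log\{1+(e_i-d_i)x_i^T\lambda\}.$$
The normalization $\sum w_i=n$ holds automatically at the minimum, because the constraint is homogeneous. Since $\phi(w)\ge\frac14\min\{(w-1)^2,|w-1|\}$, every vector $a$ satisfies
$$\sum_i|w_i-1||a_i|\le2\sqrt D\|a\|+4D\|a\|_\infty\qquad\text{whenever }\sum_i\phi(w_i)\le D.\tag{6}$$

We use the following consequence of Gordon's (1985) min–max comparison and Gaussian concentration. Let $W(\mathcal Y)=E\sup_{y\in\mathcal Y}g^Ty$, with $g$ standard Gaussian. If $\mathcal U$ is a set of unit vectors and $\mathcal Y$ lies in the centered ball of radius $\varrho$, then with probability at least $1-e^{-s^2/2}$,
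$$\inf_{\mu\in\mathcal U}\sup_{y\in\mathcal Y}y^TZ\mu\ge W(\mathcal Y)-\varrho W(\mathcal U)-\varrho s.\tag{7}$$

All estimates are taken relative to the EL that uses only the irrelevant equations at $\beta_0$. Let $\lambda$ maximize $F(\lambda)=\sum_i\log(1+e_iz_i^T\lambda)$, with maximum $\ell_*$, and put
$$t=Z\lambda,\quad w_i=\frac1{1+e_it_i},\quad v=e\circ w,\quad A=\operatorname{diag}(v)Z,\quad H=A^TA,\quad P=AH^{-1}A^T.$$
These depend only on $Z$. They satisfy $Z^Tv=0$, $1-w_i=v_it_i$, $\sum_i(1-w_i)=0$ and $\sum_i\phi(w_i)=\ell_*$. We write $b_i=b(e_i)$.

### Proof of the asymptotic results

**Lemma 1.** *With probability at least $1-Cne^{-cm}$, $F$ has a unique maximizer, and*
$$\|\lambda\|\le C,\quad\|v\|^2\le Cm,\quad H\succeq cmI,\quad c\le\operatorname{tr}H^{-1}\le C,\quad\ell_*\le Cm+\sum_i\log^+e_i\le CmL.$$
*The same holds, with the same constants, after deleting any one observation.*

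*Proof.* Multiplying all $e_i$ by a constant changes only the constants in the claim. By Assumption 3 we may thus assume, for some $\varepsilon>0$ and $C_0\ge1$, that
$$(2+\varepsilon)m\le N:=\sum b_i^2\le Cm,\qquad|O|\le(2-\varepsilon)m,\quad\text{where }O=\{i:e_i>C_0\}.$$
Deleting one observation preserves these conditions, with a smaller $\varepsilon$. Each event imposed on $Z$ below fails with probability at most $Cne^{-cm}$.

*Step 1: the multiplier.* For a constant $J$, let $\varrho=(2+J/\sqrt2)\sqrt N$ and
$$\mathcal Y=\{e\circ w':\ w'\ge0,\ \|w'-1\|^2\le(2+4J^2)N,\ \|e\circ w'\|\le\varrho\}.$$
Given a standard Gaussian $g$, take $y_i=(b_i+Jb_i^2g_i)_+$. Then
$$|y_i/e_i-1|\le b_i(1+J|g_i|),\qquad y_i\le b_i+Jb_i(g_i)_+,\qquad Eg_iy_i\ge Jb_i^2/2.$$
By Chebyshev's inequality, $y\in\mathcal Y$ and $g^Ty\ge(J/2-1)N$ with high probability. The supremum defining $W(\mathcal Y)$ has standard deviation at most $\varrho$, so $W(\mathcal Y)\ge(J/2-1)N-\varrho$. As $N\ge(2+\varepsilon)m$, a large $J$ gives $W(\mathcal Y)\ge(1+c)\varrho\sqrt m$.

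By (7), for every unit vector $\mu$ there is $w'\ge0$ with $\|w'-1\|^2\le Cm$ and $\sum w_i'e_iz_i^T\mu\le-cm$. In particular, the domain of $F$ is bounded and the maximizer exists and is unique. For $s>-1$ and $w'\ge0$,
$$\frac s{1+s}\le w's+(1-\sqrt{w'})^2\le w's+(1-w')^2.$$
Taking $\mu=\lambda/\|\lambda\|$ gives $0=\sum e_it_i/(1+e_it_i)\le-cm\|\lambda\|+Cm$. Thus $\|\lambda\|\le C$.

*Step 2: the value.* Gaussian norm bounds give $\|\operatorname{diag}(b)Z\|\le C\sqrt m$ and $\|\sum_{O^c}e_iz_i\|\le Cm$. Hence $\|b\circ t\|\le C\sqrt m$ and $\sum_{O^c}e_it_i\le Cm$. On $O$ we have $\log(1+e_it_i)\le\log e_i+|t_i|$, and on $O^c$ we have $\log(1+e_it_i)\le e_it_i$. This proves the bound on $\ell_*$. Also, since $\phi(w_i)\le w_i-1+e_it_i$,
$$\sum_{O^c}\phi(w_i)\le\sum_O(1-w_i)+\sum_{O^c}e_it_i\le C_1m.$$

*Step 3: the weighted residuals.* Let $\mathcal U$ consist of the directions of all $y=e\circ w'$ with $w'>0$, $\sum_{O^c}\phi(w_i')\le C_1m$ and $\|y\|\ge M\sqrt m$. Let $\bar g_i$ be $g_i$ clipped to $[-J/b_i,J/b_i]$, for a new constant $J\ge1$. For such $y$,
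$$\frac{g^Ty}{\|y\|}\le\|(g_O)_+\|+\|g-\bar g\|+\frac1{M\sqrt m}\Big\{\Big|\sum_{O^c}\bar g_ie_i\Big|+\sum_{O^c}|\bar g_ie_i||w_i'-1|\Big\}.$$
We have $E\|g-\bar g\|^2\le3N/J^2$, and $|\bar g_ie_i|\le C_0J$ on $O^c$. By (6),
$$W(\mathcal U)\le\sqrt m\,\{\sqrt{1-\varepsilon/2}+C/J+CJ/M\}.$$
Choose $J$ and then $M$ so that this is at most $(1-c)\sqrt m$. Apply (7) to $Z^T$, with $\mathcal Y$ the unit ball. It shows that $\mathcal U$ misses the kernel of $Z^T$. As $Z^Tv=0$, we get $\|v\|<M\sqrt m$.

*Step 4: the Hessian.* Apply (7) to the box $\{y:|y_i|\le b_i^2\}$, which has width $\sqrt{2/\pi}\,N$ and radius at most $\sqrt N$. Since $N\ge2m$ and $4/\pi>1$, all unit vectors $\mu$ satisfy $\sum b_i^2|z_i^T\mu|\ge cm$. Now $1/v_i\le1/b_i+|t_i|$, so
$$cm\le\sum_ib_i(1+b_i|t_i|)\,v_i|z_i^T\mu|\le(\|b\|+\|b\circ t\|)\|A\mu\|\le C\sqrt m\|A\mu\|.$$
Thus $H\succeq cmI$ and $\operatorname{tr}H^{-1}\le C$. Finally, $\operatorname{tr}H^{-1}\ge m^2/\operatorname{tr}H\ge m/(2\|v\|^2)\ge c$. □

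**Lemma 2.** *Let $M$ be a matrix of full column rank and $g$ a vector. Put $\zeta=M(M^TM)^{-1}g$, and suppose that $\Delta=\|\zeta\|_\infty\|\zeta\|\le1/100$. Then $f(\mu)=g^T\mu-\sum_i\phi(1+(M\mu)_i)$ has a unique maximizer $\mu^*$, and*
$$\|M\mu^*-\zeta\|\le5\Delta,\qquad|f(\mu^*)-\|\zeta\|^2/2|\le\Delta\|\zeta\|.$$

*Proof.* In terms of $y=M\mu$, we have $f=\zeta^Ty-\sum\phi(1+y_i)$, which is strictly concave. As $\|\zeta\|_\infty\le1/10$, its gradient at $\zeta$ has norm at most $10\Delta/9$. For $\|s\|\le5\Delta$, moving from $\zeta$ to $\zeta+s$ therefore increases $f$ by at most $10\Delta\|s\|/9-\|s\|^2/4$. This is negative at $\|s\|=5\Delta>0$, and never exceeds $2\Delta^2\le\Delta\|\zeta\|/5$. The value at $\zeta$ differs from $\|\zeta\|^2/2$ by at most $\frac12\sum|\zeta_i|^3\le\Delta\|\zeta\|/2$. □

**Lemma 3.** *The system (3) has a unique solution $(\sigma,\gamma)$. With high probability,*
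$$\|t\|_\infty+\|v\|_\infty\le C\sqrt L,\qquad\|w\|_\infty\le CL,\qquad\|w-1\|\le C\sqrt{mL}.\tag{8}$$
*Moreover, in probability,*
$$\operatorname{tr}H^{-1}\to\gamma,\qquad\frac{\|v\|^2}m\to\frac{\sigma^2}{\gamma^2},\qquad\frac1m\sum_iv_i^2(1-P_{ii})\to\frac1\gamma.$$

*Proof.* Differentiating $\gamma V^2+yV=1$ gives
$$\partial_yV=\partial_\gamma\log V=-\frac{V^2}{1+\gamma V^2}.\tag{9}$$
Also $V_s/s=1-\gamma V_s^2-\sigma GV_s$, and $V_s\le C(1+|G|)$ locally uniformly in $(\sigma,\gamma)$. By dominated convergence, $I_1$ and $I_2$ are jointly continuous in $(s,\sigma,\gamma)\in[0,\infty]\times[0,\infty)\times(0,\infty)$. Gaussian integration by parts gives $E(GV_s)=-\sigma b(s)^2I_1(s)$.

*Step 1: uniqueness.* If $\nu=\nu_0\delta_0$, then (3) gives $\gamma=\sigma^2=1/\nu_0$. Otherwise, take two solutions $(\sigma_j,\gamma_j)$, with corresponding functions $V^{(j)}$. Write $\langle f\rangle=\int b^{-2}Ef\,d\nu$, where the integrand at $s=0$ is defined by continuity. With $s_j=\sigma_j/\gamma_j$, the equations say that $\langle(V^{(j)})^2\rangle=s_j^2$ and $\langle GV^{(j)}\rangle=-s_j$. Since $1/V^{(j)}=1/s+\sigma_jG+\gamma_jV^{(j)}$, we obtain
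$$\big\langle(1/V^{(1)}-1/V^{(2)})(V^{(1)}-V^{(2)})\big\rangle=(\gamma_1+\gamma_2)\big\{s_1s_2-\langle V^{(1)}V^{(2)}\rangle\big\}.$$
The left integrand is nonpositive, and the right side is nonnegative by Cauchy–Schwarz. Hence, for some $s>0$, $V^{(1)}=V^{(2)}$ for all $G$. Then $(\sigma_1-\sigma_2)G+(\gamma_1-\gamma_2)V^{(1)}=0$. Letting $G\to\infty$ shows that the two solutions agree.

*Step 2: deleting one observation.* A subscript $(i)$ marks quantities computed without observation $i$; they are independent of $z_i$. Let $\gamma_i=\operatorname{tr}H_{(i)}^{-1}$. The rows of $A_{(i)}H_{(i)}^{-1}$ have norm at most $\|H_{(i)}^{-1/2}\|$. By Gaussian tail bounds, there is an event $\mathcal E$ of probability at least $1-n^{-10}$ on which Lemma 1 holds for the full and the deleted samples, and for all $i$,
$$\|z_i\|^2\le2m,\qquad|z_i^T\lambda_{(i)}|\le C\sqrt L,\qquad\|A_{(i)}H_{(i)}^{-1}z_i\|_\infty+|z_i^TH_{(i)}^{-1}z_i-\gamma_i|\le C\sqrt{L/m}.$$

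Work on $\mathcal E$. For $0\le s\le C_2\sqrt L$, let $\mu(s)$ maximize $F_{(i)}(\lambda_{(i)}+\mu)+sz_i^T\mu$. Lemma 2 applies with $M=A_{(i)}$, $g=sz_i$ and $\Delta\le Cs^2\sqrt{L/m}$. It gives
$$\|\mu(s)\|\le\frac{Cs}{\sqrt m},\qquad\|A_{(i)}\mu(s)\|_\infty\le\frac{CsL}{\sqrt m},\qquad z_i^T\mu(s)=s\{\gamma_i+O(L/\sqrt m)\}.$$
Put $Y_i=1/e_i+z_i^T\lambda_{(i)}$. The continuous function $s\{Y_i+z_i^T\mu(s)\}$ vanishes at zero and, for large $C_2$, exceeds one at $C_2\sqrt L$. At a point $s$ where it equals one, $\lambda_{(i)}+\mu(s)$ is stationary for $F$. So $\lambda=\lambda_{(i)}+\mu(s)$ and $v_i=s$. Therefore $v_i+|t_i|\le C\sqrt L$, and (8) follows from $1-w_i=v_it_i$.

Moreover, $v_i=V(Y_i,\gamma_i+O(L/\sqrt m))$. Put $V_i=V(Y_i,\gamma_i)$. By (9), first $V_i\asymp v_i$, and then
$$V_i/v_i=1+O(v_i^2L/\sqrt m).\tag{10}$$
For $j\ne i$ we have $v_j=v_{j(i)}/\{1+(A_{(i)}\mu(v_i))_j\}$. Thus $H-v_i^2z_iz_i^T$ lies between $(1\pm Cv_iL/\sqrt m)H_{(i)}$ in the order of positive matrices. Let $\Theta=(\|\lambda\|,\operatorname{tr}H^{-1},\|v\|^2/m)$. The Sherman–Morrison formula yields
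$$\|\Theta-\Theta_{(i)}\|\le\frac{Cv_iL}{\sqrt m},\qquad P_{ii}=\frac{\gamma_i'v_i^2}{1+\gamma_i'v_i^2},\qquad\gamma_i'=\gamma_i+O(L^{3/2}/\sqrt m).\tag{11}$$

*Step 3: the limit.* Consider the three exact identities
$$\frac1m\sum P_{ii}=1,\qquad\frac1m\sum(1-w_i)=0,\qquad\frac1m\sum v_i^2=\Theta_3 .$$
On $\mathcal E$ each summand is $O(v_i\sqrt L)$. By (8), (10) and (11), it differs by $O(v_i^2L^2/\sqrt m)$ from, respectively,
$$f_i=\frac{\gamma_iV_i^2}{1+\gamma_iV_i^2},\qquad f_i=1-\frac{V_i}{e_i},\qquad f_i=V_i^2 .$$
Let $\varphi$ be Lipschitz with compact support in $[0,\infty)\times(0,\infty)\times[0,\infty)$. We set it to zero when the relevant maximizer does not exist. Multiply an identity by $\varphi(\Theta)$. By (11) and $\|v\|^2\le Cm$, its left side becomes $m^{-1}\sum\varphi(\Theta_{(i)})f_i+O(L^2/\sqrt m)$ on $\mathcal E$. The terms $\varphi(\Theta_{(i)})f_i$ have bounded second moments, so $\mathcal E^c$ contributes $o(1)$ to the expectation.

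Given the other observations, $Y_i\sim N(1/e_i,\|\lambda_{(i)}\|^2)$. The conditional means of the three $f_i$ are thus $b_i^2$ times
$$\gamma I_1(e_i),\qquad\gamma I_2(e_i)-\sigma^2I_1(e_i),\qquad I_2(e_i),$$
evaluated at $(\sigma,\gamma)=(\|\lambda_{(i)}\|,\gamma_i)$. By uniform continuity we may replace $\Theta_{(i)}$ by $\Theta$, and then $\nu_n$ by $\nu$. We obtain $E\{\varphi(\Theta)\Psi(\Theta)\}\to0$, where
$$\Psi(\sigma,\gamma,\Theta_3)=\Big(\gamma\int I_1\,d\nu-1,\ \ \gamma\int I_2\,d\nu-\sigma^2\int I_1\,d\nu,\ \ \int I_2\,d\nu-\Theta_3\Big).$$
By uniform approximation, this extends to continuous compactly supported $\varphi$. On $\mathcal E$, $\Theta$ stays in a fixed compact set. Take $\varphi$ to be a coordinate of $\Psi$ times a nonnegative cutoff that equals one on this set. This gives $\Psi(\Theta)\to_p0$.

Hence (3) has a solution, and by uniqueness $\Theta\to_p(\sigma,\gamma,\sigma^2/\gamma^2)$. The last assertion follows from $v_i^2(1-P_{ii})=P_{ii}/\gamma_i'$ and $\sum P_{ii}=m$. □

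Put $\bar h=U^Tv/\sqrt m$. Conditionally on $Z$, Lemma 3 and Lyapunov's theorem give
$$\bar h\to_dN(0,\sigma^2\gamma^{-2}I_r).$$
Let $\bar A=\operatorname{diag}(v)X=(A_1,A)$. By (5), (8) and Chebyshev's inequality, with high probability
$$\|A_1\|\le C\sqrt m,\qquad\max_{i,j}|(A_1)_{ij}|\le CL,\qquad\|w\circ t\|\le C\sqrt n,\qquad\|U^T(w\circ t)\|\le\sqrt{nL}.\tag{12}$$
Here we used $\|w\circ t\|\le\|t\|+\|t\|_\infty\|w-1\|$ and the independence of $U$ and $Z$.

**Lemma 4.** *Uniformly over $h=(h_1,0)$ in any bounded set,*
$$\ell(h)-\ell_*=\frac\gamma2\|h_1-\bar h\|^2+o_p(1),\qquad\hat\kappa(\beta)=\kappa+o_p(1).$$

*Proof.* Let $Q=(I-P)A_1$ and $M=\operatorname{diag}(v)(I-P)\operatorname{diag}(v)$. Given $Z$, the matrix $Q^TQ=U^TMU$ has mean $(\operatorname{tr}M)I_r$, and its entries have variance at most $C\|M\|\operatorname{tr}M\le CLm$. By Lemma 3, $Q^TQ/m\to_p\gamma^{-1}I_r$. The entries of $Q$ are conditionally sub-Gaussian with scale $C\|v\|_\infty$, so their maximum is $O_p(L)$.

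For $\mu=(\mu_1,\mu_2)$, we have $\|\bar A\mu\|\ge\|Q\mu_1\|$ and $\|A\mu_2\|\le\|\bar A\mu\|+\|A_1\mu_1\|$. Hence the smallest singular value of $\bar A$ is at least $c\sqrt m$ with high probability.

Now $\|d\|\le C\sqrt{m/n}$ and $\|d\|_\infty\le C\sqrt{mL}/n$. Put $a=w\circ t\circ d$. By (8) and (12), both $\|a\|$ and $\sum a_i$ are $o_p(1)$. Define
$$\tilde v_i=\frac{e_i-d_i}{1+(e_i-d_i)t_i}=v_i-\frac{d_iw_i^2}{1-a_i},\qquad\tilde A=\operatorname{diag}(\tilde v)X,\qquad g=X^T\tilde v .$$
Write the multiplier as $(0,\lambda)+\mu$. Since $1+(e_i-d_i)t_i=(1-a_i)/w_i$,
$$\ell(h)-\ell_*=\sum_i\log(1-a_i)+\max_\mu\Big\{g^T\mu-\sum_i\phi(1+(\tilde A\mu)_i)\Big\}.$$
The first sum is $o_p(1)$.

By (8), the vector with entries $w_i^2/(1-a_i)-1$ has norm at most $CL^{3/2}\sqrt m$. Thus $\|g-X^Tv+X^Td\|\le CL^2m/\sqrt n=o(\sqrt m)$. By (5),
$$g=\sqrt m\{(\bar h-h_1,0)+o_p(1)\}.$$
Also $\|\tilde A-\bar A\|\le CL^{5/2}\sqrt{m/n}\to0$. The pseudoinverses of two full-rank matrices satisfy $\|\tilde A^+-\bar A^+\|\le2\|\tilde A^+\|\|\bar A^+\|\|\tilde A-\bar A\|$ (Wedin, 1973). Therefore, in Euclidean norm,
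$$\zeta=\tilde A(\tilde A^T\tilde A)^{-1}g=\sqrt m\,Q(Q^TQ)^{-1}(\bar h-h_1)+o_p(1).$$
It follows that $\|\zeta\|_\infty=o_p(1)$ and $\|\zeta\|^2=\gamma\|h_1-\bar h\|^2+o_p(1)$. Lemma 2 gives the expansion of $\ell$.

The statistic $\hat\kappa$ is invariant under our reduction. By Lemma 2, $v_i(\beta)=\tilde v_i/\{1+(\tilde A\mu^*)_i\}=\tilde v_i\{1+o_p(1)\}$ uniformly in $i$. Hence $\sum v_i(\beta)^2=\|v\|^2\{1+o_p(1)\}$, and $\sum v_i(\beta)^2x_ix_i^T$ lies between $\{1\pm o_p(1)\}\bar A^T\bar A$. Cauchy interlacing gives $\operatorname{tr}(\bar A^T\bar A)^{-1}=\operatorname{tr}H^{-1}+O_p(1/m)$. By (5) and Lemma 3, $\hat\kappa\to_p(\sigma^2/\gamma^2)\gamma=\kappa$. □

To control the whole posterior we need a global bound. Let $\psi(s)=\min(s^2,s\sqrt m/L)$, and note that $\psi(s)\ge s-1$ for large $n$.

**Lemma 5.** *There is $c_1>0$ such that, with high probability, for all $k\le\min(k_n,c_1m)$ and all $h$ with $k$-sparse $h_2$,*
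$$\ell(h)-\ell_*\ge\min\big\{m,\ c\,\psi(\|h\|)-C(1+\|\bar h\|^2+k\log m)\big\}.$$

*Proof. Step 1: test directions.* Let
$$\mathcal K=\{\mu\in\mathbb R^m:\|A\mu\|_\infty\le J,\ \|A\mu\|\le J\sqrt m,\ \|Z\mu\|_\infty\le J\sqrt L\}.$$
We claim that, with high probability, every $k$-sparse unit vector with $k\le c_1m$ is within $1/2$ of $\mathcal K$. The argument is borrowed from vector balancing (Giannopoulos, 1997).

Fix $Z$ with $\|v\|^2\le Cm$ and $\max\|z_i\|^2\le2m$, and let $\mu\sim N(0,I/m)$. For large $J$, the last two conditions in $\mathcal K$ hold with probability at least $1/2$. Under a centered Gaussian law, a symmetric convex set and a symmetric slab are positively correlated (Khatri, 1967; Šidák, 1967). Since $\Pr(|G|\le s)\ge e^{-C/s^2}$ for all $s>0$,
$$\Pr(\mu\in\mathcal K)\ge\tfrac12\prod_i\Pr(\sqrt2v_i|G|\le J)\ge\tfrac12e^{-Cm/J^2}.$$
For large $J$, Gaussian concentration forces $E\operatorname{dist}(\mu,\mathcal K)\le1/16$. A second application shows that $\mu/\|\mu\|$ is within $1/4$ of $\mathcal K$, except with probability $e^{-c_2m}$, where $c_2$ is absolute.

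The law of $Z$ is rotation invariant, and $\mathcal K$ rotates with $Z$. So the same bound holds for any fixed unit vector, on the invariant event above. The sparse unit vectors have a $1/4$-net of size at most $(9\exp(1)/c_1)^{c_1m}$, and a union bound proves the claim for small $c_1$. The constant $J$ does not depend on $c_1$.

*Step 2: two uniform bounds.* The vector $\xi=Z^T(w\circ t)/n$ is spherically symmetric, and $\|\xi\|\le C$ by (5) and (12). Chi-square tail bounds and a union bound over supports give, with high probability and for all $k$-sparse $h_2$,
$$\sqrt m\,|\xi^Th_2|\le C\sqrt{k\log(3m/k)}\,\|h_2\|,\qquad\|Zh_2\|_\infty\le C\sqrt{kL}\,\|h_2\|.\tag{13}$$
Put $\tau_n=\sqrt{m/n}+m\sqrt{k_nL}/n$. Assumption 4 gives $L^{5/2}\tau_n\to0$, and (5) and (13) give $\|d\|+\sqrt m\|d\|_\infty\le C\tau_n\|h\|$.

*Step 3: comparing weights.* We may assume that $\ell(h)\le\ell_*+m$. Let $w'$ be the optimal weights at $h$, and put $D=\sum\phi(w_i'/w_i)$. Both $\sum\phi(w_i)$ and $\sum\phi(w_i')$ are at most $CmL$, so (6) gives
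$$\sum_i(|w_i'-1|+|w_i-1|)|d_i|\le CL\tau_n\sqrt m\,\|h\|.\tag{14}$$
When $D\le m$, we can instead apply (6) to $w'/w$ and use (8). In all cases,
$$\sum_i|w_i'-w_i||d_i|\le CL\tau_n\sqrt{\min(D,m)}\,\|h\|.\tag{15}$$

Let $\mu\in\mathbb R^p$ satisfy $\|\mu\|\le2$ and $\|X\mu\|_\infty\le C\sqrt L$. The constraint on $w'$ gives
$$\sum_i(w_i'/w_i-1)(\bar A\mu)_i+\sqrt m\,\mu^T(\bar h,0)=\sum_iw_i'd_ix_i^T\mu .$$
By (5) and (14), the right side equals $\sqrt m\{\mu^Th+o(\|h\|/L)\}$. By (6), the first sum is at most $2\sqrt D\|\bar A\mu\|+4D\|\bar A\mu\|_\infty$ in absolute value.

Take first $\mu=(0,\mu_2)$, with $\mu_2\in\mathcal K$ within $1/2$ of $h_2/\|h_2\|$. Then take the first $r$ coordinate vectors and use (12). This gives
$$\|h_2\|\le C(\sqrt D+D/\sqrt m)+o(\|h\|/L),\qquad\|h_1\|\le\|\bar h\|+C(\sqrt D+LD/\sqrt m)+o(\|h\|/L).$$
Consequently,
$$\|h\|\le C(\|\bar h\|+\sqrt D+LD/\sqrt m),\qquad\|h_2\|\le C(\|\bar h\|+\sqrt D+D/\sqrt m).\tag{16}$$

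*Step 4: the increment.* We have $\phi(w_i')-\phi(w_i)=\phi(w_i'/w_i)-(w_i'-w_i)e_it_i$. Summing and using the constraints on $w$ and $w'$ gives the exact identity
$$\ell(h)-\ell_*=D-\sum_iw_i't_id_i=D-\sqrt m\,\xi^Th_2-\frac{\sqrt m}nh_1^TU^T(w\circ t)-\sum_i(w_i'-w_i)t_id_i .$$
For small $c_1$, (13) and (16) bound the term involving $\xi$ by $D/4+C(\|\bar h\|^2+k\log m)$. By (8), (12) and (15), the last two terms are $o(1/L)\{1+\sqrt{\min(D,m)}\}\|h\|$. By (16), this is $o(1+\|\bar h\|^2+D)$. Thus
$$\ell(h)-\ell_*\ge D/2-C(1+\|\bar h\|^2+k\log m).$$
Finally, (16) gives $\psi(\|h\|)\le C(\|\bar h\|^2+D)$. □

Given a model of size $k$, integrating out $\eta$ in (2) gives a multivariate $t$ density $g_k$. It is positive, continuous and bounded by $(Ck)^{k/2}$. Write
$$\mathcal M(S)=e^{\ell_*}\int R(\beta)g_{|S|}(\beta_S)\,d\beta_S .$$
The posterior probability of $S$ is proportional to $\omega_n^{|S|}\mathcal M(S)$. Note that $\epsilon_n\ge n^{-K-1}$.

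*Proof of Theorem 1.* Lemma 3 gives the claim about (3). On the true model, $h=(\Sigma_u^{1/2}(\beta-\beta_0)_{1:r}/\epsilon_n,0)$. Put
$$\bar\beta=\beta_{0,S_0}+\epsilon_n\Sigma_0^{-1}(\Sigma_u^{1/2}\bar h)_{S_0},$$
which has the stated limit law. Up to a tight additive term free of $\beta$,
$$\|h_1-\bar h\|^2=\epsilon_n^{-2}(\beta_{S_0}-\bar\beta)^T\Sigma_0(\beta_{S_0}-\bar\beta).$$

Suppose that $\epsilon_n\to0$. Lemma 4 gives the normal approximation on bounded sets of $h$. Lemma 5 with $k=0$ gives $e^{\ell_*}R(\beta)\le e^{-m}+O_p(1)e^{-c\|h\|}$. The first term has prior integral $e^{-m}=o(\epsilon_n^q)$, and the second has uniformly small tails on the scale $\epsilon_n$. This proves (a). It also shows that $\mathcal M(S_0)/\epsilon_n^q$ is bounded away from zero in probability.

If $\epsilon_n\ge c$ along a subsequence, then $h$ is bounded on $\{\|\beta-\beta_0\|\le2\}$. By Lemma 4, $R$ varies on this ball by a factor $O_p(1)$. The posterior odds of the unit ball against the rest of this ball are then $O_p(1)$, which proves (b). □

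*Proof of Theorem 2.* It suffices to show that $\sum_{S\ne S_0}\omega_n^{|S|}\mathcal M(S)=o_p(\omega_n^q\epsilon_n^q)$.

(a) For $|S|\le c_1m$, Lemma 5 gives $\mathcal M(S)\le O_p(1)m^{C|S|}$, uniformly in $S$. For larger models, $R\le1$ gives $\mathcal M(S)\le e^{CmL}\le n^{C|S|}$. The models with $|S|>q$ thus contribute
$$O_p(1)\sum_{k>q}(n^C\omega_n)^k=o_p(\omega_n^q\epsilon_n^q).$$
Each of the $O(p^q)$ remaining false models omits a relevant covariate, so $\|h\|\ge c/\epsilon_n$ on it. Both $\psi(c/\epsilon_n)$ and $m$ are of larger order than $L^2$. By Lemma 5 these models are also negligible.

(b) In the rescaled units, $c\sqrt m\le\|e\|\le n^{1-\delta}/T_n$. Hence $\epsilon_n\le Cn^{-\delta}$. Lemma 1 gives $\ell_*=o(mL)$. The region where $\ell(h)\ge\ell_*+m$ contributes at most $2^pe^{-m}=o(\epsilon_n^q)$.

Now let $\ell(h)<\ell_*+m$, with optimal weights $w'$ and no restriction on the support. The constraint gives $\sum w_i'd_i^2=\sum w_i'e_id_i$. By (5), $\|d\|^2\ge m\|h\|^2/(2n)$ and $\|d\|_\infty\le Cm\|h\|/n$. By (6) and $m^2L/n\to0$, the left side is at least $\|d\|^2/2$. With high probability $\|X^Te\|\le\sqrt{mL}\|e\|$, so by (6) the right side is at most $Cm^2L\|e\|\|h\|/n$. Therefore $\|h\|\le CmL\|e\|$, and $\|\beta-\beta_0\|\le n^{-\delta/2}$ for large $n$. Only models containing $S_0$ meet this region.

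A model of size $k>c_1m$ contributes at most $e^{\ell_*}(Ck)^{k/2}(2n^{-\delta/2})^k\le n^{-\delta k/4}$. The sum over these models is $o(\epsilon_n^q)$. For $q<k\le c_1m$, Lemma 5 bounds the contribution of one model by
$$O_p(1)\,m^{Ck}(Ck)^{k/2}\int_{\mathbb R^k}e^{-c\|s\|/\epsilon_n}\,ds\le O_p(1)(m^C\epsilon_n)^k .$$
There are at most $p^k$ such models, and $m^C\epsilon_n\to0$ for every fixed $C$. Their sum is therefore $o_p(\epsilon_n^q)$. □

*Proof of Theorem 3.* By Theorems 1 and 2, $\hat\beta$ is supported on $S_0$ with high probability, and $\hat\beta_{S_0}=\bar\beta+o_p(\epsilon_n)$. The endpoints of the interval are
$$\bar\beta_j\pm z\epsilon_n\{(\Sigma_0^{-1})_{jj}/\gamma\}^{1/2}+o_p(\epsilon_n).$$
Lemma 4 gives $\hat\kappa(\hat\beta)\to_p\kappa$. Both coverage statements follow from the limit law of $\bar\beta$. □

### Proof of the corollaries

We return to the original errors.

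*Proof of Corollary 1.* In (a), take $T_n^2=n\sigma_e^2/m$. The law of large numbers gives $\nu=\delta_0$, so $\sigma=\gamma=1$.

In (b), $m^{-1}\#\{i:|e_i|>sT_n\}\to_ps^{-\alpha}$ for each $s>0$. Karamata's theorem gives $E\nu_n([0,s])\to\alpha s^{2-\alpha}/(2-\alpha)$ for $s\le1$, which tends to zero with $s$. This identifies $\nu$. The polynomial bounds hold because $|e_1|$ has a finite moment of positive order. The formula for $\epsilon_n$ is immediate, and Theorem 1 gives the criterion for consistency.

Finally, $nE\log^+(|e_1|/T_n)=O(m)$ in both cases. If $E|e_1|^s<\infty$ for some $s\in(1,2]$, then $(\sum e_i^2)^{1/2}\le(\sum|e_i|^s)^{1/s}=O_p(n^{1/s})$. This verifies the conditions of Theorem 2(b). □

To derive (4), note that when $\alpha=1$, the variable $1/s$ has Lebesgue measure under $b^{-2}\nu$. Put $f(y)=\gamma V(y,\gamma)=\{(y^2+4\gamma)^{1/2}-y\}/2$. By (9), $f'=-f^2/(f^2+\gamma)$, so $\int_y^\infty f^2=\gamma f(y)+f(y)^3/3$. Thus (3) reads $Ef(\sigma G)=1$ and $\gamma+Ef(\sigma G)^3/3=\sigma^2$. Expanding and using the symmetry of $G$ gives (4).

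*Proof of Corollary 2.* In (a), take $T_n^2=n\sigma_e^2/m$. Every subsequence has a further subsequence along which $\nu_n\to\delta_0+\nu'$, where $\nu'$ has mass at most $\rho<2$. Theorems 1–3 apply along it, which proves the first assertions.

For large outliers, $\nu=\delta_0+\rho\delta_\infty$. The symmetry of $G$ gives $\gamma I_1(\infty)=1/2$ and $\gamma^2I_2(\infty)=\sigma^2/2+\gamma$. So (3) reads
$$\gamma+\rho/2=1,\qquad\gamma^2+\rho(\sigma^2/2+\gamma)=\sigma^2 .$$
Its solution is $\gamma=1-\rho/2$ and $\sigma^2=1+\rho/2$.

In (b), take $T_n=M_n$. Then $\nu=\rho\delta_1$, which satisfies Assumption 3 because $\rho>2$. Theorem 1 completes the proof. □
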